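\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bar{\tau}}

\begin{document}

\title{\LARGE\bf Exact Convex State Feedback Synthesis for\\
State-Delayed LPV Systems using Dynamic IQCs\\
and Conjugate Storage Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $\mathcal{L}_2$-gain state-feedback control of linear parameter-varying (LPV) systems with a time-varying state delay, where the parameter and the delay are rate bounded and measured online. We derive parameter-dependent linear matrix inequalities (LMIs), indexed by the order of a delay filter, whose main unknown is the convex conjugate of a nonquadratic storage function. They are sufficient for every compact parameter set. If that set is also convex with nonempty interior, they are necessary as well: their optimal values converge to the infimal gain over all causal, internally stabilizing controllers without disturbance feedthrough, including nonlinear and infinite-dimensional ones. Finite semidefinite programs approach the same limit from above, and each feasible point yields a globally Lipschitz, exponentially stabilizing feedback. For a family of plants with constant matrices and delay rate bound at least one, the certified gain is smaller than that of every linear controller by a factor that grows without bound with the plant order.
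\end{abstract}

\section{Introduction}
\label{Sec.Int}

Transport and communication delays often change with the operating condition of a plant, and LPV models with time-varying delays describe this situation. When the parameter and the delay can be measured, a basic design question is how much disturbance attenuation state feedback can achieve.

One line of work uses Lyapunov--Krasovskii functionals. State-feedback conditions for LPV systems with parameter-dependent delays appear in \cite{WuG}, and \cite{BriSL} treats memoryless, exact-memory and memory-resilient controllers. For time-invariant plants with constant delays, \cite{Peet} gives a convex operator formulation of $\mathcal{H}_\infty$ synthesis. The recent work \cite{TalTSP} combines operator methods with a small-gain argument to obtain sufficient stabilization conditions for uncertain time-varying delays.

A second line describes the delay by integral quadratic constraints (IQCs) \cite{MegR,KaoR,PfiS}. Yuan and Wu \cite{YuaW} obtained convex synthesis conditions by feeding the output of the delay operator to the controller. Wu \cite[Theorem 2]{Wu26} extended this method to state-delayed LPV systems, and that theorem is the starting point of the present paper; input delays are treated in \cite{Wu26b}. The conditions of \cite{Wu26} are only sufficient. The multipliers are chosen in advance, combining several of them requires a relaxation, the storage function is quadratic, and the controller is linear.

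Exact conditions are known for related problems without delay. Lee and Dullerud \cite{LeeD} characterize disturbance attenuation for discrete-time switched systems under linear path-dependent controllers. Nonquadratic convex Lyapunov functions are nonconservative for robust stability and stabilization \cite{MolP,Bla}. Goebel, Teel, Hu and Lin \cite{GoeTHL} showed that convex conjugation carries dissipativity from a linear differential inclusion to its dual, and Hu \cite{Hu} designed nonlinear controllers from convex hulls of quadratics through bilinear matrix inequalities. Legat and Jungers \cite{LegJ} showed that controlled invariance of a convex set is a convex constraint on its support function. Our use of a conjugate function as the design variable comes from \cite{GoeTHL,LegJ}.

This paper replaces the synthesis theorem of \cite{Wu26} by a necessary and sufficient one, for the same plants and the same measurements. Necessity assumes that the compact parameter set is convex with nonempty interior. The delay bound and the rate bounds are arbitrary finite numbers. Theorem \ref{Syn-Thm} shows that the proposed LMIs are feasible at level $\gamma$, for some filter order, exactly when some causal, internally stabilizing controller without disturbance feedthrough has gain below $\gamma$. That controller need not be linear, continuous or finite dimensional. One multiplier with a constant scaling suffices, and Corollary \ref{Cor} reduces the design to finite semidefinite programs. The main step is a converse argument that builds a smooth conjugate storage function from an arbitrary controller.

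The comparison with nonlinear controllers is essential. They offer no advantage in the standard time-invariant $\mathcal{H}_\infty$ problem \cite{KhaP}, although they can for the peak-to-peak criterion \cite{Sto}. Theorem \ref{Ex-Thm} gives, for each $0<\beta<1/2$, plants of order $n_x$ with constant matrices and delay rate bound at least one, on which the proposed design improves on every linear controller by a factor of at least $c_\beta n_x^\beta$. Hence no refinement of a linear design method can be exact for this class of plants.

{\bf Notation}.
The Euclidean norm and its induced norm are written $|\cdot|$, and $|y|_X^2=y^TXy$. The norms of $L_2[0,\infty)$ and $L_2[0,T]$ are $\|\cdot\|$ and $\|\cdot\|_T$, and $L_{2e}$ is the space of locally square-integrable signals. We write $\partial_\theta$ for the row vector of partial derivatives in $\theta$, $\E$ for expectation, and $\star$ for a block determined by symmetry. The letter $c$ denotes positive constants that may change between lines and never depend on the signals or the scheduling trajectory.

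Section \ref{Sec.Prelim} introduces the delay filter and the storage functions. Section \ref{Sec.Pre} states the problem and an analysis result. Section \ref{Sec.Syn} proves the synthesis theorem, Section \ref{Sec.Ex} contains the example, and Section \ref{Sec.Con} concludes.

\section{Preliminaries}
\label{Sec.Prelim}

We approximate the delay by a chain of first-order lags, a classical device \cite{Rep}. Fix $\bt>0$ and $N\geq1$. For a signal $x$ in $\R^{n_x}$ let
\begin{equation}
\label{Filter}
\eta_0=x,\qquad \dot\eta_j=\frac{N}{\bt}(\eta_{j-1}-\eta_j),\quad j=1,\dots,N.
\end{equation}
Stack $\eta_0,\dots,\eta_N$ into $\xi\in\R^n$, where $n=(N+1)n_x$, and define
\[
J\xi=\eta_0,\qquad
L(\tau)\xi=\sum_{j=0}^N\binom Nj\Big(\frac{\tau}{\bt}\Big)^j\Big(1-\frac{\tau}{\bt}\Big)^{N-j}\eta_j,\qquad
\eps_N=\sqrt2\,\bt N^{-1/4}.
\]
The size of the complete state is $\mu(t)=|\xi(t)|+\max_{t-\bt\leq s\leq t}|x(s)|$. The approximation error satisfies a hard IQC, that is, one valid on every finite horizon, regardless of the delay rate.

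\begin{lemma}
\label{Lem-IQC}
For each measurable $\tau:[0,\infty)\to[0,\bt]$ there is a linear operator $\Delta$ on $L_{2e}$, causal in its argument and in $\tau$, such that
\begin{equation}
\label{IQC}
\int_0^T|\Delta f|_X^2\,dt\leq\eps_N^2\int_0^T|f|_X^2\,dt
\end{equation}
for all $f\in L_{2e}$, $T\geq0$ and $X>0$. If $x$ is continuous on $[-\bt,\infty)$ and locally absolutely continuous on $[0,\infty)$ with $\dot x\in L_{2e}$, then
\begin{equation}
\label{Resid}
L(\tau(t))\xi(t)-x(t-\tau(t))=(\Delta\dot x)(t)+w_0(t),\qquad \|w_0\|\leq c\,\mu(0),
\end{equation}
where $c$ depends only on $N$ and $\bt$.
\end{lemma}

\begin{proof}
Let $Z_\tau=\sum_{j=1}^N\beta_jE_j$, where the $\beta_j$ are Bernoulli with mean $\tau/\bt$, the $E_j$ are exponential with mean $\bt/N$, and all are independent. Then $Z_\tau$ has mean $\tau$ and variance at most $\bt^2/N$. For $s\geq0$ set
\[
k_\tau(s)=\mathbf{1}_{\{s<\tau\}}-\Pr(Z_\tau>s),\qquad
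(\Delta f)(t)=\int_0^tk_{\tau(t)}(s)f(t-s)\,ds .
\]
We have $\int_0^\infty|k_\tau|\leq\E|Z_\tau-\tau|\leq\bt/\sqrt N$. Also $|k_\tau(s)|\leq\bar k(s):=\mathbf{1}_{\{s<\bt\}}+\Pr(Z_{\bt}>s)$, and $\int_0^\infty\bar k=2\bt$. By the Cauchy--Schwarz inequality,
\[
|(\Delta f)(t)|_X^2\leq\frac{\bt}{\sqrt N}\int_0^t\bar k(s)|f(t-s)|_X^2\,ds .
\]
Integration in $t$ gives (\ref{IQC}).

Suppose first that $x(t)=x(0)$ for all $t\leq0$ and $\eta_j(0)=x(0)$ for all $j$. Then $\eta_j(t)=\E\,x(t-E_1-\dots-E_j)$, so $L(\tau)\xi(t)=\E\,x(t-Z_\tau)$. The identity $x(t-h)=x(t)-\int_0^t\mathbf{1}_{\{s<h\}}\dot x(t-s)\,ds$, valid for $h\geq0$, gives (\ref{Resid}) with $w_0=0$. General initial data add an exponentially decaying free response of the filter and a term supported in $[0,\bt]$. Both have $L_2$ norm at most $c\,\mu(0)$.
\end{proof}

We also use the elementary bound $\max_I|x|^2\leq\bt^{-1}\int_I|x|^2+2\int_I|x||\dot x|$ on intervals $I$ of length $\bt$. It implies
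\begin{equation}
\label{Max}
\int_{\bt}^T\max_{t-\bt\leq s\leq t}|x(s)|^2\,dt\leq\|x\|_T^2+2\bt\|x\|_T\|\dot x\|_T ,
\end{equation}
and the integral may start at $0$ if $x$ vanishes on $[-\bt,0]$.

\begin{definition}
\label{Def-W}
For a compact set $\Theta$, let $\mathcal W$ be the space of functions $W(\theta,p)$, defined for $\theta$ near $\Theta$ and $p\in\R^n$, that are $C^2$ where $p\neq0$ and satisfy $W(\theta,\lambda p)=\lambda^2W(\theta,p)$ for all real $\lambda$. Write
\[
R(\theta,p)=\tfrac12\nabla_p^2W(\theta,p),
\]
so that $\nabla_pW=2Rp$ and $W=p^TRp$. The finite-dimensional subspace $\mathcal W_k$ consists of the functions $|p|^{-2k}Q(\theta,p)$, where $Q$ is a polynomial of degree at most $k$ in $\theta$ and homogeneous of degree $2k+2$ in $p$.
\end{definition}

\begin{lemma}
\label{Lem-Conj}
Let $W\in\mathcal W$ satisfy $R(\theta,p)>0$ for $\theta\in\Theta$ and $|p|=1$. For $\theta$ near $\Theta$, the maximum in
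\begin{equation}
\label{Conj}
V(\theta,\xi)=\max_p\,\{2p^T\xi-W(\theta,p)\}
\end{equation}
is attained at the unique solution $p=p(\theta,\xi)$ of $\nabla_pW(\theta,p)=2\xi$. This solution is continuous, homogeneous of degree one in $\xi$, and globally Lipschitz in $\xi$ uniformly in $\theta$. Moreover $V$ is $C^1$, with $\nabla_\xi V=2p$, $\partial_\theta V=-\partial_\theta W(\theta,p)$ and $c^{-1}|\xi|^2\leq V\leq c|\xi|^2$.
\end{lemma}

\begin{proof}
Compactness and homogeneity give $c^{-1}I\leq R\leq cI$ near $\Theta$. Thus $W$ is $C^1$ and $\nabla_pW$ is Lipschitz and strongly monotone in $p$, uniformly in $\theta$. This gives the statements on $p$ and the bounds on $V$. The derivative formulas follow from the envelope theorem, since the maximizer is unique and continuous.
\end{proof}

\section{Problem Formulation}
\label{Sec.Pre}

We consider the plant of \cite{Wu26}, with an extra input $v$ that serves only to define internal stability:
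\begin{equation}
\label{Plant}
\begin{aligned}
\dot x_p&=A_p(\rho)x_p+A_d(\rho)x_p(t-\tau(t))+B_{p1}(\rho)d+B_{p2}(\rho)u+v,\\
e&=C_{p1}(\rho)x_p+C_{d1}(\rho)x_p(t-\tau(t))+D_{p11}(\rho)d+D_{p12}(\rho)u .
\end{aligned}
\end{equation}
Here $x_p\in\R^{n_x}$ is the state, $d$ the disturbance, $u$ the control and $e$ the performance output. The matrices are continuous on a compact set $\mathcal P$. The rate $\dot\rho$ lies in a bounded convex polytope $\mathcal V$ containing the origin, and $0\leq\tau\leq\bt$, $|\dot\tau|\leq r$. Put
\[
\theta=(\rho,\tau),\qquad\Theta=\mathcal P\times[0,\bt],\qquad\mathcal V_\theta=\mathcal V\times[-r,r].
\]
A \emph{trajectory} is a Lipschitz map $\theta:[0,\infty)\to\Theta$ with $\dot\theta\in\mathcal V_\theta$ almost everywhere. The parameter $\rho$ may be absent. Initial conditions are zero unless stated otherwise.

\begin{definition}
\label{Def-K}
A \emph{controller} $K$ assigns an input $u\in L_{2e}$ to each trajectory $\theta$ and each $d,v\in L_{2e}$, so that $u$ on $[0,T]$ is determined by $(\theta,d,v)$ on $[0,T]$ for every $T$. It is
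\begin{itemize}
\item \emph{internally stabilizing} if $\|x_p\|+\|u\|\leq c(\|d\|+\|v\|)$ for all $\theta$ and all $d,v\in L_2$;
\item \emph{without disturbance feedthrough} if $\|u\|_T^2=o(T)$ as $T\downarrow0$ whenever $\theta$ and $d$ are constant and $v=0$;
\item \emph{linear} if, for each $\theta$ and $v=0$, the map $d\mapsto u$ is linear.
\end{itemize}
Its gain $\gamma(K)$ is the supremum of $\|e\|/\|d\|$ over all $\theta$ and nonzero $d\in L_2$, with $v=0$. Let $\gamma_*\in[0,\infty]$ be the infimum of $\gamma(K)$ over internally stabilizing controllers without disturbance feedthrough.
\end{definition}

Every well-posed causal feedback from the history of $(x_p,\rho,\tau)$ induces a controller in this sense. It has no disturbance feedthrough if, near $t=0$, the input tends to zero with $\max_{s\leq t}|x_p(s)|$. Our objective is to characterize $\gamma_*$ and to approach it by state feedback. The following assumption is used only for necessity.

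\begin{assumption}
\label{Ass1}
The set $\mathcal P$ is convex and has nonempty interior.
\end{assumption}

Drive the filter (\ref{Filter}) by $x=x_p$ and put $w=L(\tau)\xi-x_p(t-\tau)$. Let $A_0=A_pJ+A_dL$ and $C_0=C_{p1}J+C_{d1}L$. For $v=0$ the plant becomes
\begin{equation}
\label{Plant2}
\begin{aligned}
\dot x_p&=A_0\xi-A_dw+B_{p1}d+B_{p2}u,\\
z&=\eps_N(A_0\xi-A_dw+B_{p1}d+B_{p2}u),\\
e&=C_0\xi-C_{d1}w+D_{p11}d+D_{p12}u,
\end{aligned}
\end{equation}
where $z$ is the output used in the IQC. With the stacked vectors $\omega=(w,d)$ and $y=(z,e)$, equations (\ref{Filter}) and (\ref{Plant2}) form a delay-free LPV system
\begin{equation}
\label{Aug}
\dot\xi=A(\theta)\xi+B(\theta)\omega+B_2(\theta)u,\qquad
y=C(\theta)\xi+D(\theta)\omega+D_2(\theta)u .
\end{equation}
Partition $B=[B_0\ \ B_1]$ and $D=[D_0\ \ D_1]$ according to $(w,d)$. For a constant matrix $\hat X>0$ and $\gamma>0$ define
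\[
Y_i=\mathrm{diag}\{\hat X,I\},\qquad Y_o=\mathrm{diag}\{\hat X,\gamma^2I\}.
\]
The signals $\xi$ and $w$ can be computed online. As in \cite{YuaW,Wu26} we feed back both, but we allow a nonlinear law
\begin{equation}
\label{Controller}
u=\kappa(\theta,\xi,w).
\end{equation}
The analysis result is the usual IQC dissipation argument \cite{Sei}, applied to a nonquadratic storage function.

\begin{theorem}
\label{Ana-Thm}
Let $\kappa$ be continuous, globally Lipschitz in $(\xi,w)$ uniformly in $\theta$, and zero at $(\xi,w)=0$. Suppose that a $C^1$ function $V$ with $c^{-1}|\xi|^2\leq V\leq c|\xi|^2$ and a number $\alpha\in(0,1)$ satisfy
\begin{equation}
\label{Diss}
\partial_\theta V\nu+\nabla_\xi V^T(A\xi+B\omega+B_2u)+|y|^2_{Y_o^{-1}}-|\omega|^2_{Y_i^{-1}}\leq-\alpha(|\xi|^2+|\omega|^2)
\end{equation}
for all $\theta\in\Theta$, $\nu\in\mathcal V_\theta$, $\xi$ and $\omega$, with $u$ given by (\ref{Controller}). Then (\ref{Controller}) is internally stabilizing, has no disturbance feedthrough, and has gain less than $\gamma$. For $d=v=0$, any continuous initial history and any initial filter state, $\mu(t)\leq c\exp(-t/c)\mu(0)$ along every trajectory.
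\end{theorem}

\begin{proof}
The closed loop is a retarded equation with a globally Lipschitz right-hand side, so it has a unique global solution. Under zero initial conditions $u$ is continuous and $u(0)=0$, which excludes feedthrough.

Put $X=\hat X^{-1}$. The input $v$ adds $J^Tv$ to $\dot\xi$, and $\eps_N\dot x_p=z+\eps_Nv$. Lemma \ref{Lem-IQC} gives $\|X^{1/2}w\|_T\leq\|X^{1/2}z\|_T+c(\|v\|+\mu(0))$. Hence
\[
\|X^{1/2}w\|_T^2-\|X^{1/2}z\|_T^2\leq c(\|v\|+\mu(0))\|w\|_T .
\]
We need a bound on $\nabla_\xi V^TJ^Tv$, which we avoid by first taking $v=0$. Integration of (\ref{Diss}) then yields
\begin{equation}
\label{Int}
V|_{t=T}+\gamma^{-2}\|e\|_T^2+\alpha(\|\xi\|_T^2+\|w\|_T^2)\leq(1-\alpha)\|d\|_T^2+c\,\mu(0)^2+c\,\mu(0)\|w\|_T .
\end{equation}
For $\mu(0)=0$ the gain is therefore at most $\gamma\sqrt{1-\alpha}$.

For $d=v=0$, (\ref{Int}) and (\ref{Aug}) bound $\sup_t|\xi|$, $\|\xi\|$, $\|w\|$ and $\|\dot\xi\|$ by $c\,\mu(0)$. With (\ref{Max}) this gives $\sup_t\mu+\|\mu\|\leq c\,\mu(0)$. The set of trajectories is shift invariant, so $\mu(t)\leq c\,\mu(s)$ for $s\leq t$, and thus $t\mu(t)^2\leq c\,\mu(0)^2$. Consequently $\mu$ is halved over some fixed time $T_0$, which proves exponential decay.

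Finally let $d$ and $v$ be arbitrary, and put $I_j=[jT_0,(j+1)T_0]$. Compare the solution on $I_j$ with the unforced solution that has the same data at time $jT_0$. Gronwall's inequality gives
\[
\mu((j+1)T_0)\leq\tfrac12\mu(jT_0)+c\,b_j,\qquad\max_{I_j}\mu\leq c\,(\mu(jT_0)+b_j),\qquad b_j^2=\int_{I_j}(|d|^2+|v|^2)\,dt .
\]
For $\mu(0)=0$ it follows that $\|\mu\|\leq c(\|d\|+\|v\|)$. Since $|x_p|+|u|\leq c\,\mu$, the controller is internally stabilizing.
\end{proof}

\section{Delay-Dependent Control Synthesis}
\label{Sec.Syn}

For a filter order $N$, the unknowns are $W\in\mathcal W$, a symmetric matrix $\hat X$ and a scalar $\sigma$. With $R=R(\theta,p)$, the synthesis conditions are
\begin{align}
&\begin{bmatrix}2p^TARp-\partial_\theta W\nu&\star\\ CRp&-Y_o\end{bmatrix}
+\begin{bmatrix}p^TB\\ D\end{bmatrix}Y_i\begin{bmatrix}p^TB\\ D\end{bmatrix}^T
-\sigma\begin{bmatrix}p^TB_2\\ D_2\end{bmatrix}\begin{bmatrix}p^TB_2\\ D_2\end{bmatrix}^T<0,\label{LMI1}\\
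&R>0,\qquad\hat X>0,\qquad\sigma>0,\qquad S:=Y_o-D_1D_1^T>0,\label{LMI2}
\end{align}
for all $\theta\in\Theta$, all vertices $\nu$ of $\mathcal V_\theta$ and all unit vectors $p\in\R^n$. They are jointly affine in $(W,\hat X,\sigma,\gamma^2)$. The direction $p$ enters as an additional parameter of the LMIs.

\begin{theorem}
\label{Syn-Thm}
Consider the plant (\ref{Plant}) under Assumption \ref{Ass1}, and let $\gamma>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\gamma>\gamma_*$.
\item[(b)] $\gamma>\max_{\mathcal P}|D_{p11}|$, and some internally stabilizing controller, possibly with disturbance feedthrough, has gain less than $\gamma$.
\item[(c)] For every sufficiently large $N$ there is a $k$ such that (\ref{LMI1})--(\ref{LMI2}) have a solution with $W\in\mathcal W_k$.
\item[(d)] For some $N$, (\ref{LMI1})--(\ref{LMI2}) have a solution with $W\in\mathcal W$.
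\end{enumerate}
For any compact $\mathcal P$, a solution as in (d) gives the state feedback
\begin{equation}
\label{Law}
u=-\big(\sigma^{-1}I+D_2^TS^{-1}D_2\big)^{-1}\Big[B_2^Tp+D_2^TS^{-1}\big(C\xi+D_0w+D_1B_1^Tp\big)\Big],
\end{equation}
where $p=p(\theta,\xi)$ is the maximizer in (\ref{Conj}). This law is globally Lipschitz in $(\xi,w)$, internally and exponentially stabilizing, and has gain less than $\gamma$.
\end{theorem}

\begin{proof}
For a vector $q$ of the size of $y$, write $a=B^Tp+D^Tq$ and $b=B_2^Tp+D_2^Tq$, and let
\[
H(\theta,\nu,p,q)=-\partial_\theta W\nu+(A^Tp+C^Tq)^T\nabla_pW+|a|^2_{Y_i}-|q|^2_{Y_o}-\sigma|b|^2 .
\]
The quadratic form in (\ref{LMI1}), evaluated at $(\lambda,q)$, equals $H(\theta,\nu,\lambda p,q)$. Thus (\ref{LMI1}) says that $H<0$ for all $\theta\in\Theta$, $\nu\in\mathcal V_\theta$ and $(p,q)\neq0$. The implication (c)$\Rightarrow$(d) is immediate.

\medskip\noindent
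\textbf{(d)$\Rightarrow$(a) and the feedback law.}
Define $V$ by (\ref{Conj}). Fix $\theta,\nu,\xi,w$, put $p=p(\theta,\xi)$, and consider
\[
\Phi(u;q,d)=-\partial_\theta W\nu+2p^T(A\xi+B\omega+B_2u)+2q^Ty-|q|^2_{Y_o}-|\omega|^2_{Y_i^{-1}}+\sigma^{-1}|u|^2,
\]
with $y$ as in (\ref{Aug}). Since $\nabla_pW=2\xi$, completing squares gives
\begin{equation}
\label{Square}
\Phi=H(\theta,\nu,p,q)-|\omega-Y_ia|^2_{Y_i^{-1}}+\sigma^{-1}|u+\sigma b|^2 .
\end{equation}
Because $S>0$, the function $\Phi$ is strictly concave in $(q,d)$. Its stationarity equations are
\[
d=B_1^Tp+D_1^Tq,\qquad Y_oq=y,\qquad u=-\sigma b .
\]
Eliminating $d$ and then $q$ shows that they have a unique solution $(u^*,q^*,d^*)$, and that $u^*$ is (\ref{Law}).

Let $\Psi$ be the left side of (\ref{Diss}) for $u=u^*$ and an arbitrary $d$. Write $\omega^*=(w,d^*)$ and $a^*=B^Tp+D^Tq^*$. By Lemma \ref{Lem-Conj}, concavity and (\ref{Square}),
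\[
\Psi\leq\Phi(u^*;Y_o^{-1}y,d)\leq\Phi(u^*;q^*,d^*)=H(\theta,\nu,p,q^*)-|\omega^*-Y_ia^*|^2_{Y_i^{-1}}\leq0 .
\]
If $\Psi=0$, then $p=0$ and $q^*=0$. Hence $\xi=0$ and $\omega^*=0$, and strict concavity forces $d=d^*=0$. So $\Psi<0$ whenever $(\xi,\omega)\neq0$. As $\Psi$ is continuous and homogeneous of degree two in $(\xi,\omega)$, compactness gives (\ref{Diss}) for some $\alpha\in(0,1)$. Theorem \ref{Ana-Thm} applies. Assumption \ref{Ass1} has not been used.

\medskip\noindent
\textbf{(a)$\Rightarrow$(b).}
Take $K$ as in the definition of $\gamma_*$ with $\gamma(K)<\gamma$. By causality $\|e\|_T\leq\gamma(K)\|d\|_T$. For constant $\theta$ and $d$ we have $\|e\|_T^2=T|D_{p11}(\rho)d|^2+o(T)$. Hence $|D_{p11}(\rho)|\leq\gamma(K)$ for every $\rho$.

\medskip\noindent
\textbf{(b)$\Rightarrow$(c).}
Let $K$ be internally stabilizing, and put $\gamma_0=\max\{\gamma(K),\max_{\mathcal P}|D_{p11}|\}$. We find constants $c_1$ and $N_0$ such that the LMIs have a solution in some $\mathcal W_k$ whenever
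\begin{equation}
\label{Level}
N\geq N_0,\qquad\gamma^2>\gamma_0^2+c_1\eps_N .
\end{equation}
This implies (c). Write $\eps=\eps_N$. A \emph{strategy} is a causal map $(\theta,\omega)\mapsto u$ for the system (\ref{Aug}), in which $w$ is now a free input. A strategy may depend on the initial state $\xi_0$.

\smallskip\noindent
\emph{Step 1: a strategy for the delay-free system.}
In this step $c$ is independent of $N$, while $c_N$ may depend on it. Under $K$, inserting (\ref{Max}) in the state equation bounds $\|\dot x_p\|_T$ uniformly in $T$. It follows that
\begin{equation}
\label{Bounds}
\|x_p\|+\|\dot x_p\|+\|x_p(\cdot-\tau(\cdot))\|+\|u\|+\|e\|\leq c(\|d\|+\|v\|).
\end{equation}

Fix a trajectory, a vector $\xi_0$ and $w,d\in L_2$. Let $\bar\xi$ solve (\ref{Filter}) with $\bar\xi(0)=\xi_0$ and input $J\bar\xi(t)=\exp(-t)J\xi_0$. Then $\|\bar\xi\|\leq c_N|\xi_0|$. Let $(x^0,u^0,e^0)$ be the response of (\ref{Plant}) under $K$ to the inputs $(d,0)$. For $j\geq1$ let $(x^j,u^j,e^j)$ be the response to $(0,v^j)$, where
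\[
v^1=A_d(\Delta\dot x^0-w)+(A_0+J)\bar\xi,\qquad v^{j+1}=A_d\Delta\dot x^j .
\]
By (\ref{IQC}) and (\ref{Bounds}), $\|v^{j+1}\|\leq c\eps\|v^j\|\leq\frac12\|v^j\|$ for large $N$. Therefore
\[
\sum_{j\geq1}\|v^j\|\leq c(\eps\|d\|+\|w\|)+c_N|\xi_0| .
\]
The series $\tilde x=\sum_{j\geq0}x^j$, its derivative, and $u=\sum_{j\geq0}u^j$ converge in $L_2$. Each term is causal in $(\theta,\omega)$, so $u$ defines a strategy, which extends to $\omega\in L_{2e}$ by causality.

Let $\tilde\xi$ be the response of the filter to $\tilde x$ from rest. Linearity of the plant, together with (\ref{Resid}), gives
\[
\dot{\tilde x}=A_0\tilde\xi-A_dw+B_{p1}d+B_{p2}u+(A_0+J)\bar\xi .
\]
Hence $\xi=\tilde\xi+\bar\xi$ solves (\ref{Aug}) from $\xi_0$, with outputs
\[
z=\eps(\dot{\tilde x}-J\bar\xi),\qquad e=\sum_{j\geq0}e^j+C_{d1}(\Delta\dot{\tilde x}-w)+C_0\bar\xi .
\]
Linearity of $K$ is not needed for this superposition. We obtain
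\begin{align*}
\|e\|&\leq(\gamma_0+c\eps)\|d\|+c\|w\|+c_N|\xi_0|,\\
\|z\|&\leq c\eps(\|d\|+\|w\|)+c_N|\xi_0|,\qquad
\|\xi\|+\|u\|\leq c_N(\|\omega\|+|\xi_0|).
\end{align*}
Use $c\|d\|\|w\|\leq c^2\eps\|d\|^2+\|w\|^2/(4\eps)$. For suitable $c_1\geq\max_{\mathcal P}|B_{p1}|^2$ and $N_0$, and all $N\geq N_0$,
\begin{equation}
\label{Scaled}
\big(\|e\|^2+\eps^{-1}\|z\|^2\big)^{1/2}\leq\Big((\gamma_0^2+c_1\eps)\|d\|^2+\frac{1}{2\eps}\|w\|^2\Big)^{1/2}+c_N|\xi_0| .
\end{equation}

Now fix $N$ and $\gamma$ as in (\ref{Level}), and choose $\hat X=\gamma^2\eps I$. Then
\[
D_1^TY_o^{-1}D_1=\gamma^{-2}(\eps B_{p1}^TB_{p1}+D_{p11}^TD_{p11})<I,
\]
so $S>0$. Moreover $\gamma^2|y|^2_{Y_o^{-1}}=|e|^2+\eps^{-1}|z|^2$ and $\gamma^2|\omega|^2_{Y_i^{-1}}=\gamma^2|d|^2+\eps^{-1}|w|^2$. Both coefficients on the right of (\ref{Scaled}) leave a strict margin. By Young's inequality there are $\alpha,M>0$ such that the strategy guarantees
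\begin{equation}
\label{Cost}
\int_0^T\ell\,dt\leq M|\xi_0|^2,\qquad
\ell:=(1+\alpha)|y|^2_{Y_o^{-1}}+\alpha|\xi|^2+\alpha|u|^2-|\omega|^2_{Y_i^{-1}},
\end{equation}
for $T=\infty$. Truncating $\omega$ at $T$ gives (\ref{Cost}) for every finite $T$, because $\ell\geq0$ when $\omega=0$.

\smallskip\noindent
\emph{Step 2: the value function.}
Define the minimax version of the available storage \cite{Wil},
\[
V_0(\theta_0,\xi_0)=\inf_{\text{strategies}}\ \sup_{\theta(0)=\theta_0,\ \omega,\ T\geq0}\ \int_0^T\ell\,dt .
\]
By (\ref{Cost}), $V_0\leq M|\xi_0|^2$. For constant $\theta$ and $\omega=0$, variation of constants gives $|\xi_0|^2\leq c\int_0^1(|\xi|^2+|u|^2)\,dt$, so $V_0\geq c^{-1}|\xi_0|^2$. Replacing a strategy $u(\theta,\omega)$ by $\lambda u(\theta,\omega/\lambda)$ shows that $V_0(\theta_0,\lambda\xi_0)=\lambda^2V_0(\theta_0,\xi_0)$ for $\lambda\neq0$.

Take a strategy whose supremum is within $\delta>0$ of the infimum, and fix $(\theta,\omega)$ on $[0,t]$. Trajectories can be concatenated, so the response after time $t$ is itself a strategy from $(\theta(t),\xi(t))$. Taking the supremum over all continuations gives
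\begin{equation}
\label{DP}
\int_0^t\ell\,ds+V_0(\theta(t),\xi(t))\leq V_0(\theta_0,\xi_0)+\delta .
\end{equation}

\smallskip\noindent
\emph{Step 3: conjugation.}
Let $W_0(\theta,p)=\sup_\xi\{2p^T\xi-V_0(\theta,\xi)\}$. In $p$ this function is convex, even and homogeneous of degree two, and $|p|^2/M\leq W_0\leq c|p|^2$. Define
\[
G(\theta,p,p',q)=|a|^2_{Y_i}-\frac{|q|^2_{Y_o}}{1+\alpha}-\frac{|b|^2}{\alpha}-\frac{|p'+A^Tp+C^Tq|^2}{\alpha}.
\]
It is a quadratic form in $(p,p',q)$ whose coefficients are continuous in $\theta$. We claim that
\begin{equation}
\label{Dual}
W_0(\theta+t\nu,p+tp')-W_0(\theta,p)\geq\int_0^tG(\theta+s\nu,p+sp',p',q)\,ds
\end{equation}
for all $p,p',q$, all $\nu\in\mathcal V_\theta$ and all $t\geq0$ such that the segment $[\theta,\theta+t\nu]$ lies in $\Theta$.

To see this, fix $\xi_0$ and use the strategy in (\ref{DP}) along the segment. Put $p(s)=p+sp'$, evaluate $a$ and $b$ at $(\theta+s\nu,p(s),q)$, and choose $\omega=Y_ia$. By (\ref{Aug}),
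\[
\frac{d}{ds}\big(p(s)^T\xi\big)=\big(p'+A^Tp(s)+C^Tq\big)^T\xi-q^Ty+a^T\omega+b^Tu .
\]
Completing squares in $\xi$, $y$ and $u$ gives $\ell+2\frac{d}{ds}(p(s)^T\xi)\geq G$. Therefore
\begin{align*}
W_0(\theta+t\nu,p(t))&\geq2p(t)^T\xi(t)-V_0(\theta+t\nu,\xi(t))\\
&\geq2p^T\xi_0-V_0(\theta,\xi_0)-\delta+\int_0^tG\,ds .
\end{align*}
Let $\delta\downarrow0$ and take the supremum over $\xi_0$ to obtain (\ref{Dual}).

No regularity of $W_0$ in $\theta$ is known. On the interior of $\Theta$ we therefore pass to
\[
W_1(\theta,p)=\lim_{h\downarrow0}\ \sup_{|\theta'-\theta|\leq h}W_0(\theta',p).
\]
This function has the same convexity, homogeneity and bounds as $W_0$. It is upper semicontinuous in $\theta$ and continuous in $p$, hence Borel measurable. It also satisfies (\ref{Dual}) for segments in the interior of $\Theta$. Indeed, choose $\theta_j\to\theta$ with $W_0(\theta_j,p)\to W_1(\theta,p)$, apply (\ref{Dual}) at $\theta_j$, and take the upper limit.

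\smallskip\noindent
\emph{Step 4: smoothing.}
Let $\zeta$ be a random vector with a smooth density compactly supported in the interior of $\Theta$. Let $\Gamma$ be an independent random $n\times n$ matrix with a smooth density supported in $|\Gamma|\leq1$. For $0<\delta\leq1/4$ set
\[
W_\delta(\theta,p)=\E\,W_1\big((1-\delta)\theta+\delta\zeta,\ (I+\delta\Gamma)p\big).
\]
By Assumption \ref{Ass1}, $(1-\delta)\Theta+\delta\,\mathrm{supp}\,\zeta$ is a compact subset of the interior of $\Theta$. So $W_\delta$ is defined for $\theta$ near $\Theta$. As in the standard smoothing of support functions, averaging over linear maps preserves convexity and homogeneity. Also $W_\delta\geq|p|^2/(2M)$.

The function $W_\delta$ is smooth where $p\neq0$. Near $p_0\neq0$, write $p=U(p)p_0$ with the invertible matrix $U(p)=I+(p-p_0)p_0^T/|p_0|^2$. Take $(1-\delta)\theta+\delta\zeta$ and $(I+\delta\Gamma)U(p)$ as integration variables. All dependence on $(\theta,p)$ then lies in a smooth, compactly supported kernel. Thus $W_\delta\in\mathcal W$.

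Since $\mathcal V_\theta$ is convex and contains the origin, $(1-\delta)\nu\in\mathcal V_\theta$. Apply (\ref{Dual}) for $W_1$ at the point $(1-\delta)\theta+\delta\zeta$, with rate $(1-\delta)\nu$ and vectors $(I+\delta\Gamma)p$, $(I+\delta\Gamma)p'$, $q$. Take expectations, divide by $t$, and let $t\downarrow0$. Uniform continuity of the coefficients of $G$ gives
\[
\partial_\theta W_\delta\,\nu+\nabla_pW_\delta^Tp'\geq G(\theta,p,p',q)-o(1)\big(|p|^2+|p'|^2+|q|^2\big),
\]
where $o(1)\to0$ as $\delta\downarrow0$, uniformly on $\Theta\times\mathcal V_\theta$.

Choose $p'=-A^Tp-C^Tq-\lambda p$ with $\lambda=\alpha/(2M)$, and put $\sigma=1/\alpha$. Using $p^T\nabla_pW_\delta=2W_\delta$, we find for $W=W_\delta$ that
\begin{align*}
H&\leq-2\lambda W_\delta+\frac{\lambda^2}{\alpha}|p|^2-\frac{\alpha}{1+\alpha}|q|^2_{Y_o}+o(1)(|p|^2+|q|^2)\\
&\leq-\frac{\alpha}{4M^2}|p|^2-\frac{\alpha}{1+\alpha}|q|^2_{Y_o}+o(1)(|p|^2+|q|^2).
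\end{align*}
Hence (\ref{LMI1}) holds for small $\delta$. Adding a small positive multiple of $|p|^2$ to $W_\delta$ preserves (\ref{LMI1}) and makes $R>0$. Call the result $W$.

\smallskip\noindent
\emph{Step 5: finite parametrization.}
On a compact neighborhood of $\Theta\times\{|p|=1\}$, the smooth function $W$ is a $C^2$ limit of polynomials $P(\theta,p)$. These may be taken even in $p$, because $W$ is even. Each function $|p|^2P(\theta,p/|p|)$ belongs to some $\mathcal W_k$. These functions converge to $W$, with their derivatives up to order two, uniformly on $\Theta\times\{|p|=1\}$. The inequalities (\ref{LMI1})--(\ref{LMI2}) are strict on a compact set, so they hold for a sufficiently close approximation.
\end{proof}

The conditions reduce to finite programs as follows. Fix $N$ and $k$, and collect $\gamma^2$, $\sigma$ and the coefficients of $Q$ and $\hat X$ in a vector $\chi$. Then (\ref{LMI1})--(\ref{LMI2}) read $\mathcal F(\vartheta,\chi)>0$ for all $\vartheta\in\Theta\times\{|p|=1\}$, where $\mathcal F$ is block diagonal, continuous in $\vartheta$ and affine in $\chi$. For an integer $m\geq1$, uniform continuity provides a finite grid such that each $\vartheta$ has a grid point $\vartheta'$ with
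\[
|\mathcal F(\vartheta,\chi)-\mathcal F(\vartheta',\chi)|\leq\frac1{2m}\quad\text{for all }|\chi|\leq m .
\]
The design problem is the semidefinite program
\begin{equation}
\label{Opt}
\min_\chi\ \gamma^2\qquad\text{s.t.}\quad|\chi|\leq m,\qquad\mathcal F(\vartheta',\chi)\geq\frac1mI\quad\text{at all grid points }\vartheta' .
\end{equation}

\begin{corollary}
\label{Cor}
Let Assumption \ref{Ass1} hold.
\begin{enumerate}
\item[(i)] Every feasible point of (\ref{Opt}) yields a controller (\ref{Law}) with gain less than $\gamma$. The least optimal value of (\ref{Opt}) over $N,k\leq m$ converges to $\gamma_*^2$ from above as $m\to\infty$.
\item[(ii)] Let $\gamma_N$ be the infimal level at which (\ref{LMI1})--(\ref{LMI2}) are feasible for filter order $N$. Then $\gamma_N\to\gamma_*$. If $\gamma_*<\infty$ and the output equation implies $|x_p(t)|+|u(t)|\leq c(|e(t)|+|d(t)|)$, then $0\leq\gamma_N^2-\gamma_*^2=O(N^{-1/4})$.
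\end{enumerate}
\end{corollary}

\begin{proof}
A feasible point of (\ref{Opt}) satisfies $\mathcal F\geq I/(2m)$ everywhere. Conversely, any solution with $W\in\mathcal W_k$ is feasible in (\ref{Opt}) for all large $m$. Theorem \ref{Syn-Thm} now gives (i) and the convergence in (ii).

For the rate, note that Step 1 uses the gain of $K$ only for the term $j=0$. Generate the terms $j\geq1$ with one fixed internally stabilizing controller instead. Under the output condition, (\ref{Bounds}) holds for $v=0$ with a single constant for all $K$ with $\gamma(K)\leq\gamma_*+1$. Thus $c_1$ and $N_0$ in (\ref{Level}) are uniform along a minimizing sequence for $\gamma_*$, along which $\gamma_0\to\gamma_*$.
\end{proof}

\begin{remark}
Take $W=\gamma p^TR(\rho)p$ and build (\ref{Aug}) from the filter of \cite{Wu26}. Up to a Schur complement, a rescaling and Finsler's lemma, (\ref{LMI1}) is then the first synthesis inequality of \cite{Wu26} for one multiplier with a constant scaling. The conjugation (\ref{Conj}) reduces to matrix inversion, and (\ref{Law}) is linear. Theorem \ref{Syn-Thm} differs in using the delay-scheduled filter of Lemma \ref{Lem-IQC} and in letting $R$ depend on $\tau$ and on the direction of $p$. Under Assumption \ref{Ass1}, further multipliers or scalings cannot lower the limiting gain.
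\end{remark}

\begin{remark}
For an arbitrary compact $\mathcal P$, extend the plant matrices continuously. Then (d) holds on $\mathcal P$ if and only if (b) holds on some compact neighborhood $\mathcal P'$ of $\mathcal P$. In one direction, the strict LMIs persist on a neighborhood. In the other, carry out Steps 1--3 on $\Theta'=\mathcal P'\times[0,\bt]$ and take $\zeta$ supported in its interior. For small $\delta$ the set $(1-\delta)\Theta+\delta\,\mathrm{supp}\,\zeta$ lies in that interior, and this was the only use of Assumption \ref{Ass1}.
\end{remark}

\section{Example}
\label{Sec.Ex}

This section compares the proposed design analytically with all linear controllers. The plants have constant matrices, so the only time variation is in the delay.

Fix an integer $F\geq1$. Associate with a complex vector $f=(f_k)_{|k|\leq2F}$ the polynomial $f[\phi]=\sum_kf_k\exp(ik\phi)$, and write $|f|_{\sup}=\max_\phi|f[\phi]|$. Let $\Lambda\subset\{1,\dots,F\}$ be nonempty. Let $c_\Lambda$ be a constant such that $\|g\|_{L_2}\leq c_\Lambda\|g\|_{L_1}$ for all trigonometric polynomials $g$ with frequencies in $\Lambda$, where the circle has normalized measure. With $\Omega=200\pi(4F+1)$, consider
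\begin{equation}
\label{Ex.Plant}
\begin{aligned}
\dot x_k&=(-1+ik\Omega)x_k+d_k,&&k\in\Lambda,\\
\dot x_k&=(-1+ik\Omega)x_k+u_k,&&k\notin\Lambda,\ |k|\leq2F,\\
\dot x_{\rm out}&=-x_{\rm out}+\textstyle\sum_{|k|\leq2F}x_k(t-\tau(t)),\qquad&&e=(x_{\rm out},u).
\end{aligned}
\end{equation}
Separating real and imaginary parts gives a plant (\ref{Plant}) of order $n_x=8F+4$ with $D_{p11}=0$.

\begin{theorem}
\label{Ex-Thm}
Let $\bt=1$ and $r\geq1$. For the plant (\ref{Ex.Plant}), the conditions (\ref{LMI1})--(\ref{LMI2}) are feasible at $\gamma=8c_\Lambda$ for all large $N$, whereas every linear controller has gain at least $\sqrt{|\Lambda|}/10$. For each $0<\beta<1/2$ and each $F$, the set $\Lambda$ can be chosen so that the ratio of the second bound to the first is at least $c_\beta n_x^\beta$, where $c_\beta>0$ depends only on $\beta$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We start with a standard interpolation argument. Given $d\in\mathbf C^\Lambda$, put $\tilde d_k=d_k/(1-k/(2F+1))$, so that $|\tilde d|\leq2|d|$. The functional $g\mapsto\sum_{k\in\Lambda}g_k\overline{\tilde d_k}$ is bounded by $2c_\Lambda|d|\,\|g\|_{L_1}$. By the Hahn--Banach theorem, some function bounded by $2c_\Lambda|d|$ has Fourier coefficients $\tilde d_k$ on $\Lambda$. Convolving it with the Fej\'er kernel of degree $2F$ gives a vector $f$ that equals $d$ on $\Lambda$ and satisfies $|f|\leq|f|_{\sup}\leq2c_\Lambda|d|$.

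Write $f=(d,u)$, and let $u(d)$ minimize $|f|_{\sup}^2+|u|^2$. The minimizer is unique and continuous in $d$, and the minimum is at most $8c_\Lambda^2|d|^2$. Apply the input $u(t)=u(d(t))$. The free dynamics of $x=(x_k)$ translate the polynomial $x[\cdot]$ and damp it at unit rate. Hence
\[
\Big|\sum_kx_k(t)\Big|\leq|x(t)|_{\sup}\leq h(t):=\int_0^t\exp(s-t)|f(s)|_{\sup}\,ds .
\]
With $h=0$ for negative times, we have $h(t-\tau(t))\leq\exp(1)h(t)$. Therefore
\[
\|e\|^2\leq\exp(2)\int_0^\infty\big(|f|_{\sup}^2+|u|^2\big)\,dt\leq8\exp(2)\,c_\Lambda^2\|d\|^2 .
\]
The same estimate with Euclidean norms bounds the effect of $v$, so this controller is internally stabilizing. Since $8\exp(2)<64$, statement (b) of Theorem \ref{Syn-Thm} holds at $\gamma=8c_\Lambda$, and (c) follows.

\emph{Lower bound.} Let $K$ be linear with finite gain $\gamma$, and first take $\tau\equiv0$. For a real vector $\hat d\in\R^\Lambda$, apply $d_k(t)=\hat d_k\exp(ik\Omega t)$ on $[0,1]$ and zero afterwards. Then $\|d\|=|\hat d|$, and $x_k(1)=c_0\hat d_k$ for $k\in\Lambda$, where $c_0=1-\exp(-1)$. By linearity, $x(1)=\sum_{j\in\Lambda}\hat d_jf^j$ for vectors $f^j$ with $|f^j|\geq c_0$.

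Parseval's identity gives $\phi_0\in[0,2\pi]$ with $\sum_j|f^j[\phi_0]|^2\geq c_0^2|\Lambda|$. Choose a unit vector $\hat d$ proportional to the real or imaginary part of $(f^j[\phi_0])_j$, whichever has the larger norm. Then $|x(1)[\phi_0]|\geq c_0\sqrt{|\Lambda|/2}$.

Put $t_0=1+\phi_0/\Omega$ and $s_0=\sum_kx_k(t_0)$. Since $t_0-1\leq1/(100(4F+1))$ and $\|u\|\leq\gamma$,
\[
|s_0|\geq\exp(1-t_0)\,|x(1)[\phi_0]|-\sqrt{(4F+1)(t_0-1)}\,\|u\|\geq0.44\sqrt{|\Lambda|}-\frac{\gamma}{10}.
\]
Now keep $d$ and change the delay to $\tau(t)=\min\{1,\max\{0,t-t_0\}\}$. By causality nothing changes up to $t_0$. On $[t_0,t_0+1]$ the delayed sum equals $s_0$, so $x_{\rm out}(t_0+s)=s_0+s_1\exp(-s)$ for some $s_1\in\mathbf C$. Minimizing over $s_1$ gives
\[
\gamma^2\geq\int_0^1|s_0+s_1\exp(-s)|^2\,ds\geq\big(1-2\tanh\tfrac12\big)|s_0|^2\geq\frac{|s_0|^2}{16}.
\]
Thus $4.1\gamma\geq0.44\sqrt{|\Lambda|}$, which implies $\gamma\geq\sqrt{|\Lambda|}/10$.

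\emph{Choice of $\Lambda$.} By Bourgain's theorem \cite{Bou}, for each $q>2$ there is a constant $C_q$ with the following property. Every set $\{1,\dots,F\}$ has a subset $\Lambda$ with $|\Lambda|\geq F^{2/q}$ such that $\|g\|_{L_q}\leq C_q\|g\|_{L_2}$ for all $g$ with frequencies in $\Lambda$. H\"older's inequality then gives a constant $c_\Lambda$ that depends only on $q$. Take $q=1/\beta$.
\end{proof}

An explicit choice is $\Lambda=\{1,2,4,\dots,2^{j-1}\}$ with $F=2^{j-1}$. Its pairwise sums are distinct, so $\|g\|_{L_4}^4\leq2\|g\|_{L_2}^4$ and one may take $c_\Lambda=\sqrt2$. The proposed design then achieves a gain below $12$ for every $j$, while every linear controller has gain at least $\sqrt j/10$. The lower bound covers the controllers of \cite{WuG,BriSL,YuaW,Wu26}, and also linear controllers that use the disturbance and the entire history of the delay.

\section{Concluding Remarks}
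\label{Sec.Con}

We have derived convex state-feedback conditions for LPV systems with a measured, rate-bounded state delay. On convex compact parameter sets with nonempty interior, they characterize the infimal $\mathcal L_2$ gain over all causal, internally stabilizing controllers without disturbance feedthrough. The resulting controller consists of a linear filter, the delayed state, and a static map evaluated by one strongly convex minimization. For delay rate bounds of at least one, its advantage over linear control can be arbitrarily large.

The results concern exactness, and no numerical efficiency is claimed. We have not bounded the degree $k$ needed for a given accuracy, and the grid in (\ref{Opt}) can grow exponentially with the dimension of the augmented state. Degree bounds, more economical parametrizations of $W$, and the output-feedback problem over nonlinear controllers are left for further study.

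\end{document}
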